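\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{charter}
\usepackage{hyperref}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Row}{Row}
\DeclareMathOperator{\Col}{Col}
\newcommand{\field}{\mathbb{K}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\twobytwo}[4]{\begin{bmatrix} #1 & #2 \\ #3 & #4 \end{bmatrix}}
\newcommand{\twobyone}[2]{\begin{bmatrix} #1 \\ #2 \end{bmatrix}}
\newcommand{\onebytwo}[2]{\begin{bmatrix} #1 & #2 \end{bmatrix}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{construction}{Construction}

\title{Overlapping Minimal Rank Completions from Nested Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

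\maketitle

\begin{abstract}
Epperly, Govindarajan, and Chandrasekaran showed that one choice of the corner block of a block triangular array minimizes the ranks of all its Hankel blocks, and they determined every such choice. We give a short proof of both results, over any field, using only the rank--nullity theorem and the extension of a basis.
\end{abstract}

{\let\thefootnote\relax
\footnotetext{\textbf{Keywords:} Minimal Rank Completion, Hankel Blocks, Nested Subspaces}
\footnotetext{\textbf{AMS Subject Classifications:} 15A83, 15A03}}

\section{Introduction}

Suppose that every block of the triangular array
\begin{equation} \label{eq:array}
  \begin{bmatrix}
    A_{11} \\
    A_{21} & A_{22} \\
    \vdots & \vdots & \ddots \\
    X & A_{n2} & \cdots & A_{nn}
  \end{bmatrix}
\end{equation}
is known except for $X$. The unknown block is shared by the $n$ \emph{Hankel blocks}
\begin{equation} \label{eq:hankel}
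  H_i(X) = \twobytwo{B_i}{C_i}{X}{D_i} :=
  \left[\begin{array}{c|ccc}
    A_{i1} & A_{i2} & \cdots & A_{ii} \\
    \vdots & \vdots & & \vdots \\
    A_{(n-1)1} & A_{(n-1)2} & \cdots & A_{(n-1)i} \\ \hline
    X & A_{n2} & \cdots & A_{ni}
  \end{array}\right], \qquad i = 1,\ldots,n.
\end{equation}
Must a small rank for one of them be paid for with a larger rank for another? The main theorem of Epperly, Govindarajan, and Chandrasekaran \cite{EGC21} says that it need not.

\begin{theorem} \label{thm:main}
  Over any field, there is a matrix $X$ such that $\rank H_i(X) = \min_Y \rank H_i(Y)$ for all $i = 1,\ldots,n$.
\end{theorem}

This article gives a simpler proof. Delete the last block row of each $H_i(X)$. The kernels of the remaining matrices, padded with zeros, form an increasing chain. Going up the chain, pick vectors whose first blocks form a basis, and define $X$ so that the last block row annihilates them. This $X$ minimizes every rank. The same argument yields all the minimizers and the dimension formula of \cite[Theorem~5]{EGC21}.

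\paragraph{Related work.} For a single block, the minimal rank and the set of minimizers were found by Kaashoek and Woerdeman \cite{KW88,Woe87,Woe89}. We know of two proofs of Theorem~\ref{thm:main}. The first, stated for real matrices in \cite[Section~4]{CEG19}, passes through the Hankel blocks in order and updates a set of common minimizers as rows are removed and columns are added.

The second proof, in \cite{EGC21}, is the simplest earlier one known to us and the closest to ours. Its authors adapted it from a suggestion of an anonymous referee. It selects nested sets of rows and columns and then fills in $X$ by $n$ applications of a unique completion lemma. That lemma has six hypotheses, several of which are checked by induction. A further, backward induction proves optimality, and a formula for the inverse of a block matrix is used to show that the solution set is affine. Our proof needs none of these steps, and it does not assume the solution of the single-block problem.

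The ingredients we use are standard. Lemma~\ref{lem:rank} is a familiar rank identity; see \cite{MS74} for versions with generalized inverses. The nesting of the kernels is a form of the shift invariance of Hankel operators used in time-varying realization theory \cite{DV98}. The index sets of \cite{EGC21} are coordinate counterparts of the spaces $U_i$ and $W_i$ below. The simplification comes from prescribing the whole last block row on kernel vectors, instead of prescribing entries of $X$.

\paragraph{Motivation.} The ranks of the Hankel blocks govern the size of the sequentially semiseparable representation of a matrix. The cycle semiseparable representation of \cite{CEG19} allows the corner block to be changed before compression, and Theorem~\ref{thm:main} provides a best change. Extensions to other patterns of overlap are posed as an open problem in \cite{EGC21}, so it is useful to isolate the property of the triangular pattern on which the theorem depends.

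\paragraph{Outline.} Section~\ref{sec:single} expresses the rank of one block in terms of a kernel. Section~\ref{sec:general} proves Theorem~\ref{thm:main} and describes all minimizers. Section~\ref{sec:discussion} comments on computation and uniqueness. Appendix~\ref{app:entries}, on which nothing else depends, deduces that the entrywise construction of \cite{EGC21} also gives exactly the minimizers.

\paragraph{Notation.} All matrices are over an arbitrary field $\field$, and $X$ has $m$ columns. Empty matrices are allowed: $C_1$ and $D_1$ have no columns, while $B_n$ and $C_n$ have no rows. The image of a subspace $N$ under a matrix $R$ is written $RN$. We let $V$ be the space of block column vectors $v = (v_1,\ldots,v_n)$ partitioned like the columns of \eqref{eq:array}, and we call $v_1 \in \field^m$ the \emph{head} of $v$.

\section{The Rank of a Single Block} \label{sec:single}

We first record how much the rank of a matrix grows when rows are appended to it.

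\begin{lemma} \label{lem:rank}
  If $T$ and $R$ have the same number of columns, then
  \begin{equation*}
    \rank \twobyone{T}{R} = \rank T + \dim (R \ker T).
  \end{equation*}
\end{lemma}

\begin{proof}
  By rank--nullity, the rank grows by $\dim \ker T - \dim(\ker T \cap \ker R)$. By rank--nullity for the restriction of $R$ to $\ker T$, this number is $\dim(R \ker T)$.
\end{proof}

For a block $2\times 2$ matrix, the lemma reads
\begin{equation} \label{eq:2x2}
  \rank \twobytwo{B}{C}{X}{D} = \rank \onebytwo{B}{C} + \dim \left( \onebytwo{X}{D} \ker \onebytwo{B}{C} \right).
\end{equation}
Thus the task is to make the image of a fixed kernel as small as possible. This image always contains $D \ker C$, because it contains the images of the vectors $(0,z)$ with $Cz = 0$. We shall choose $X$ so that, for every Hankel block, it contains nothing else.

\section{Solution of the Overlapping Problem} \label{sec:general}

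Call $X$ a \emph{solution} if it minimizes the rank of every block in \eqref{eq:hankel}. Let $R_X := \begin{bmatrix} X & A_{n2} & \cdots & A_{nn} \end{bmatrix}$ be the last block row of the array, and put
\begin{equation*}
  N_i := \{ v \in V : v_j = 0 \text{ for } j > i, \text{ and } A_{k1}v_1 + \cdots + A_{kk}v_k = 0 \text{ for } i \le k < n \}.
\end{equation*}
This is the kernel of $\onebytwo{B_i}{C_i}$, padded with zeros. Increasing $i$ only removes conditions, so
\begin{equation} \label{eq:chain}
  N_1 \subseteq N_2 \subseteq \cdots \subseteq N_n = V.
\end{equation}
Hence the spaces
\begin{equation*}
  U_i := \{ v_1 : v \in N_i \}, \qquad W_i := \{ R_X v : v \in N_i,\ v_1 = 0 \} = D_i \ker C_i
\end{equation*}
also increase with $i$. Neither depends on $X$. By \eqref{eq:2x2} and the inclusion $R_X N_i \supseteq W_i$,
\begin{equation} \label{eq:bound}
  \rank H_i(X) \ge \rank \onebytwo{B_i}{C_i} + \dim W_i, \quad \text{with equality if and only if } R_X N_i \subseteq W_i.
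\end{equation}

\begin{construction}[All simultaneous minimizers] \label{cons:main}
  Proceed in three steps.
  \begin{enumerate}
  \item Take a basis of $U_1$, extend it to a basis of $U_2$, and continue up to $U_n = \field^m$. For each basis vector added at stage $i$, pick one vector of $N_i$ with that head. Let $S_i$ be the set of vectors picked at stage $i$. \label{step:basis}
  \item For each $i$ and each $s \in S_i$, choose any $w_s \in W_i$, for instance $w_s = 0$. \label{step:free}
  \item Define $X$ by requiring $R_X s = w_s$ for every picked vector $s$, that is,
    \begin{equation} \label{eq:X}
      X s_1 = w_s - A_{n2}s_2 - \cdots - A_{nn}s_n.
    \end{equation}
    The heads $s_1$ form a basis of $\field^m$, so there is exactly one such $X$.
  \end{enumerate}
\end{construction}

The following statement contains Theorem~\ref{thm:main}.

\begin{theorem} \label{thm:full}
  Fix the vectors picked in step~\ref{step:basis}. Then Construction~\ref{cons:main} is an affine bijection from the choices in step~\ref{step:free} onto the set of solutions. The solutions therefore form a nonempty affine space, and its dimension is
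  \begin{equation} \label{eq:dimension}
    \sum_{1 \le i < j \le n} (\alpha_i - \alpha_{i-1})(\beta_{j-1} - \beta_j),
  \end{equation}
  where, for $i = 1,\ldots,n$,
  \begin{equation*}
    \alpha_{i-1} := \rank \twobyone{C_i}{D_i} - \rank C_i, \qquad \beta_i := \rank \onebytwo{B_i}{C_i} - \rank C_i.
  \end{equation*}
\end{theorem}

\begin{proof}
  Let $X$ be an output of the construction, and let $v \in N_i$. The heads of the vectors in $S_1 \cup \cdots \cup S_i$ span $U_i$, so we can write
  \begin{equation*}
    v = z + \sum_{s \in S_1 \cup \cdots \cup S_i} c_s s, \qquad c_s \in \field, \quad z_1 = 0.
  \end{equation*}
  By \eqref{eq:chain}, each $s$ in the sum lies in $N_i$. Hence $z \in N_i$, and so $R_X z \in W_i$. Each $R_X s = w_s$ also lies in $W_i$. Thus $R_X v \in W_i$, and $X$ attains the lower bound \eqref{eq:bound} for every $i$. This proves Theorem~\ref{thm:main}.

  Conversely, let $X$ be any solution. Since the bounds \eqref{eq:bound} are attainable, $X$ attains them, and so $R_X s \in W_i$ for all $s \in S_i$. Therefore $X$ is the output for the choice $w_s = R_X s$, and for no other choice. The correspondence is affine by \eqref{eq:X}.

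  It remains to count. Lemma~\ref{lem:rank} gives $\dim W_j = \alpha_{j-1}$, and $\alpha_0 = 0$. Rank--nullity for the map $v \mapsto v_1$ on $N_j$ gives $\dim U_j = \dim N_j - \dim \ker C_j = m - \beta_j$. The choices in step~\ref{step:free} thus form a space of dimension
  \begin{equation*}
    \sum_{j=1}^n |S_j| \dim W_j = \sum_{j=2}^n (\beta_{j-1} - \beta_j)\,\alpha_{j-1}.
  \end{equation*}
  This equals \eqref{eq:dimension}, because $\alpha_{j-1} = \sum_{i=1}^{j-1} (\alpha_i - \alpha_{i-1})$.
\end{proof}

\section{Discussion and Conclusions} \label{sec:discussion}

In exact arithmetic, Construction~\ref{cons:main} requires only Gaussian elimination. Write bases of $N_1,\ldots,N_n$ side by side, in that order, and keep the columns in which the first block row has its pivots. These columns are a valid choice in step~\ref{step:basis}. If $F$ is the invertible matrix of their heads and $G$ consists of their remaining rows, then the solutions are
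\begin{equation*}
  X = (Y - D_n G) F^{-1},
\end{equation*}
where the columns of $Y$ are the vectors $w_s$. To obtain one solution, take $Y = 0$; the spaces $W_i$ then need not be computed. We make no claim about stability in finite precision.

It is observed in \cite[Corollary~6]{EGC21} that if some of the blocks have a unique common minimizer, then it is the solution. The authors accordingly suggest testing individual blocks when a unique solution is expected. Our description shows that, when the solution is unique, one of these tests must succeed.

\begin{corollary}
  If the solution is unique, then some single block $H_i(X)$ has a unique rank minimizer.
\end{corollary}

\begin{proof}
  We may assume $m > 0$. Let $i$ be the first index with $U_i = \field^m$. Then $S_i$ is nonempty, so uniqueness forces $W_i = \{0\}$. By \eqref{eq:bound}, every minimizer of $\rank H_i(X)$ satisfies $R_X N_i = \{0\}$. This determines $X$ on $U_i = \field^m$.
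\end{proof}

Finally, the triangular pattern entered the proof only through the chain \eqref{eq:chain}. Without nesting, the conclusion can fail for two overlapping blocks. The two $2 \times 2$ submatrices of
\begin{equation*}
  \begin{bmatrix} 1 & 1 & 1 \\ x & 1 & 0 \end{bmatrix}
\end{equation*}
that contain $x$ have rank one only at $x = 1$ and only at $x = 0$, respectively. An extension to other patterns must therefore impose some condition on the pattern or on the data.

\appendix

\section{The Free Entries of \texorpdfstring{$X$}{X}} \label{app:entries}

Theorem~\ref{thm:full} parametrizes the solutions by the vectors $w_s$, whereas \cite[Construction~2 and Theorem~5]{EGC21} parametrizes them by certain entries of $X$. For completeness, we deduce the second description from the first. We write $M(\set{I},\set{J})$ for the submatrix of $M$ with rows $\set{I}$ and columns $\set{J}$, with a colon standing for all indices.

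The procedure of \cite{EGC21} is as follows. Put $\set{L}_n = \set{K}_0 = \emptyset$, and let $\set{K}_n$ index all rows of $X$. For $1 \le i < n$, let $\set{L}_i \supseteq \set{L}_{i+1}$ and $\set{K}_i \supseteq \set{K}_{i-1}$ be minimal supersets such that
\begin{equation} \label{eq:index_sets}
  \Col \onebytwo{B_i(:,\set{L}_i)}{C_i} = \Col \onebytwo{B_i}{C_i}, \qquad
  \Row \twobyone{C_{i+1}}{D_{i+1}(\set{K}_i,:)} = \Row \twobyone{C_{i+1}}{D_{i+1}},
\end{equation}
where $\Col$ and $\Row$ denote column and row spaces. Put $\set{I}_i = \set{K}_i \setminus \set{K}_{i-1}$, and give arbitrary values to the \emph{free entries}, namely those of the submatrices $X(\set{I}_i,\set{L}_i)$. Then, for $i = 1,\ldots,n$ in turn, fill in the rest of $X(\set{I}_i,:)$ so as to minimize the rank of
\begin{equation*}
  M_i(X) := \twobytwo{B_i}{C_i}{X(\set{K}_i,:)}{D_i(\set{K}_i,:)}.
\end{equation*}

\begin{proposition}
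  For any values of the free entries, each of these $n$ problems has a unique minimizer, and the resulting $X$ is a solution. Every solution arises in this way.
\end{proposition}

\begin{proof}
  We first claim that, for $i = 1,\ldots,n$,
  \begin{enumerate}
  \item[(a)] the coordinate vectors indexed by $\set{L}_i$ form a basis of $\field^m / U_i$, and
  \item[(b)] the coordinate functionals indexed by $\set{K}_{i-1}$ form a basis of the dual of $W_i$.
  \end{enumerate}
  Claim (a) is trivial for $i = n$. For $i < n$, since $U_i = \{u : B_i u \in \Col C_i\}$, the first condition in \eqref{eq:index_sets} says exactly that the vectors indexed by $\set{L}_i$ span $\field^m/U_i$. Those indexed by $\set{L}_{i+1}$ are, by induction, independent modulo $U_{i+1}$, and hence modulo $U_i$. A minimal spanning superset of an independent set is a basis, which proves (a).

  Claim (b) is trivial for $i = 1$. Equality of row spaces means equality of kernels, so the second condition in \eqref{eq:index_sets} says that no nonzero vector of $W_{i+1}$ vanishes on $\set{K}_i$. Equivalently, the functionals indexed by $\set{K}_i$ span the dual of $W_{i+1}$. Those indexed by $\set{K}_{i-1}$ are, by induction, independent on $W_i$, and hence on $W_{i+1}$. Minimality again gives a basis, which proves (b).

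  Now let $X$ be a solution, and run the procedure on its free entries. Suppose that the rows $\set{K}_{i-1}$ of $X$ have been reproduced. The candidates at stage $i$ are then the matrices $X + \Delta$ with $\Delta(\set{K}_{i-1},:) = 0$ and $\Delta(\set{I}_i,\set{L}_i) = 0$. Let $P$ be the matrix that selects the rows $\set{K}_i$. By Lemma~\ref{lem:rank},
  \begin{equation*}
    \rank M_i(X+\Delta) = \rank \onebytwo{B_i}{C_i} + \dim (P R_{X+\Delta} N_i).
  \end{equation*}
  The last space contains $PW_i$, and equals it when $\Delta = 0$. For $v \in N_i$ we have $R_{X+\Delta}v = R_X v + \Delta v_1$ with $R_X v \in W_i$. Hence a candidate is a minimizer if and only if $P \Delta U_i \subseteq P W_i$. Every vector of $P\Delta U_i$ vanishes on $\set{K}_{i-1}$, so by (b) this inclusion forces $P \Delta U_i = \{0\}$. The columns $\set{L}_i$ of $P\Delta$ vanish as well, so $P\Delta = 0$ by (a). Thus stage $i$ has a unique minimizer, and it reproduces the rows $\set{K}_i$ of $X$.

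  The procedure therefore recovers every solution from its free entries. In particular, the affine map from solutions to free entries is injective. By (a) and (b), the number of free entries is $\sum_{i=1}^{n-1} (\alpha_i - \alpha_{i-1})\beta_i$, which equals \eqref{eq:dimension} because $\beta_n = 0$. The map is therefore also surjective, so every choice of free entries comes from a solution.
\end{proof}

\end{document}
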